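\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\N{\mathbb{N}}

\title{Sharp Conditions for Unbiased Multi-index Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the randomly truncated multi-index estimator of Crisan, Del Moral, Houssineau and Jasra is unbiased. If the truncation index has a log-supermodular distribution, then convergence of the means and integrability of the estimator suffice, in every dimension and without any rate. We characterize the distributions with this property, infinite limits being allowed. They are also exactly those for which the natural second moment formula always holds. For independent components this yields a necessary and sufficient condition for finite variance. For arbitrary distributions in dimension $d\ge2$, a uniform refinement error of order $k^{-\theta}$ beyond level $k$ guarantees that an integrable estimator is unbiased if and only if $\theta>d-1$. At $\theta=d-1$ the estimator can be almost surely equal to a wrong constant, so the original unbiasedness theorem needs an assumption that no moment condition can replace.
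\end{abstract}

\noindent\textbf{Key words.} Multi-index Monte Carlo, Unbiasedness, Random truncation, Log-supermodularity.

\section{Introduction}

Truncating a series at a random place, and reweighting the terms that are kept, is one of the oldest devices of Monte Carlo simulation. Since the work of McLeish \cite{McL} and of Rhee and Glynn \cite{RG} it has become a standard way to remove the discretization bias from multilevel Monte Carlo \cite{Gil}. Many models have several discretization parameters, and multi-index Monte Carlo (MIMC) \cite{HNT} refines these separately. For example, in the smoothing of a signal that solves a stochastic partial differential equation, one index may govern the time step and another the number of spatial modes.

To fix ideas, let $S=\varphi(X)$ be a quantity of interest which cannot be sampled, and let $S_\alpha=\varphi(X_\alpha)$, $\alpha\in\N_0^d$, be approximations which can. They are assumed to be consistent in the sense that
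\begin{equation}\label{lim}
\lim_{\alpha\to\infty}\E S_\alpha=\E S ,
\end{equation}
where $\alpha\to\infty$ means $\min_i\alpha_i\to\infty$. Crisan, Del Moral, Houssineau and Jasra \cite{CDHJ} draw an independent random multi-index $N$ and set
\begin{equation}\label{Z}
Z=\sum_{\alpha\le N}\frac{\Delta S_\alpha}{\P(N\ge\alpha)},
\end{equation}
with $\Delta$ the mixed difference. Their main result \cite[Theorem 3]{CDHJ} asserts that $Z$ is unbiased under \eqref{lim}. Its proof computes the means of truncated versions of $Z$ and then exchanges a limit with an expectation. The present article finds the range in which the conclusion is valid.

\subsection{Contribution and Structure}

For $d=1$, sufficient conditions for unbiasedness are given in \cite{McL,RG}. Kahal\'e \cite[Theorem 2.1]{Kah} assumes that $S_\alpha\to S$ in $L^2$, characterizes square integrability of $Z$, and proves that it implies unbiasedness. Vihola \cite[Theorem 7]{Vih} treats general randomizations under an $L^2$ Cauchy condition on the partial sums. For $d\ge2$, the estimator \eqref{Z} is used in \cite{RNV}, and a single-term variant in \cite{LYCL}. The analyses there assume geometric decay of the mixed differences. This gives $\sum_\alpha|\E\Delta S_\alpha|<\infty$, in which case Fubini's theorem shows that an integrable $Z$ is unbiased.

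Our results need neither absolute summability nor a Cauchy condition.
\begin{enumerate}
\item If the distribution of $N$ is log-supermodular up to a constant, then under \eqref{lim} the estimator is unbiased if and only if it is integrable (Theorem \ref{th:mtp}). This covers independent components and equal components, the two special cases considered in \cite{CDHJ}.
\item A domination property of $N$ is necessary and sufficient for $\E Z$ always to lie between the lower and upper limits of $\E S_\alpha$ (Theorem \ref{th:char}). Proposition \ref{pr:signed} is the corresponding criterion for a prescribed bias bound.
\item For independent components, $\E Z^2$ is a single sum of non-negative terms, finite or not (Proposition \ref{pr:var}). This extends Kahal\'e's criterion to every $d$.
\item For an arbitrary $N$, summability is needed in only $d-1$ of the $d$ directions, and this requirement is sharp (Theorem \ref{th:env}). For a uniform polynomial rate the critical exponent is $d-1$, whereas Fubini's theorem needs an exponent above $d$ (Theorem \ref{th:iso}).
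\end{enumerate}
In the examples that establish sharpness, the $S_\alpha$ are deterministic, bounded and tend to $0$, while $Z=1$ almost surely. Hence \cite[Theorem 3]{CDHJ} fails as stated for every $d\ge2$, even if finite variance and finite expected cost are assumed.

Section \ref{s:prel} fixes the notation and proves three lemmas. Section \ref{s:main} contains the main results and their proofs. Section \ref{s:ex} gives examples, and Section \ref{s:sum} concludes.

\section{Notation and Preliminary Results}\label{s:prel}

The order on $\N_0^d$ and the operations $\wedge,\vee$ are componentwise, and $|\cdot|_1$, $|\cdot|_\infty$ are the usual norms. An integer $k$ used in place of a multi-index stands for $(k,\dots,k)$. We put $\liminf_{\alpha\to\infty}=\lim_k\inf_{\alpha\ge k}$, and likewise for $\limsup$. Let $\Delta_iu_\alpha=u_\alpha-u_{\alpha-e_i}$, where $u$ vanishes outside $\N_0^d$, and let $\Delta=\Delta_1\cdots\Delta_d$. Then $\Delta$ is the inverse of summation over boxes; in particular
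\begin{equation}\label{tel}
\sum_{\alpha\le n}\Delta u_\alpha=u_n .
\end{equation}

Write $p_\alpha=\P(N=\alpha)$ and $F_\alpha=\P(N\ge\alpha)$. \emph{Every distribution of $N$ is required to satisfy $F_\alpha>0$ for all $\alpha$.} The distribution of $N\wedge n$ is denoted by $\mu_n$. A \emph{family} is any collection $(S_\alpha)$ of integrable random variables independent of $N$. For a family we set
\[
s_\alpha=\E S_\alpha,\qquad T(n)=\sum_{\alpha\le n}\frac{\Delta S_\alpha}{F_\alpha},\qquad t(n)=\E T(n),\qquad Z_n=T(N\wedge n).
\]
Thus $Z=T(N)$. By independence, if $Z$ is integrable then so is $t(N)$, and $\E Z=\E t(N)$. Our sufficient conditions for unbiasedness use $Z$ only through this fact, so they also apply to the independent-sum estimator of \cite{CDHJ}. A bounded deterministic family fits the setting of \cite{CDHJ}: take $X_\alpha=S_\alpha$ and let $\varphi$ be the identity on a bounded interval.

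The first part of the following lemma is the identity obtained in \cite{CDHJ} for diagonal $n$.

\begin{lemma}\label{le:trunc}
For every family, $s_n=\E t(N\wedge n)$. Conversely, for any real function $f$ on $\N_0^d$, the deterministic family $S_n=\E f(N\wedge n)$ has $T=f$.
\end{lemma}

\begin{proof}
By \eqref{tel}, $\E f(N\wedge n)=\sum_{\alpha\le n}F_\alpha\Delta f(\alpha)$. For $f=t$ the summand is $\Delta s_\alpha$, which proves the first claim. For the second, the same formula gives $\Delta S_\alpha=F_\alpha\Delta f(\alpha)$, so $T=f$ by \eqref{tel}.
\end{proof}

The distribution $\mu_n$ can charge points that $N$ seldom or never visits. We look for distributions for which this can be avoided by randomizing $n$.

\begin{definition}
$N$ is \emph{admissible} if there is $C<\infty$ such that, for each integer $k$, some random multi-index $M_k\ge k$ independent of $N$ satisfies
\begin{equation}\label{dom}
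\P(N\wedge M_k=x)\le C\,p_x\qquad\text{for all }x\in\N_0^d .
\end{equation}
\end{definition}

\begin{lemma}\label{le:core}
If $N$ is admissible and $\E|f(N)|<\infty$, then $\E f(N\wedge M_k)\to\E f(N)$ and
\[
\liminf_{n\to\infty}\E f(N\wedge n)\le\E f(N)\le\limsup_{n\to\infty}\E f(N\wedge n).
\]
\end{lemma}

\begin{proof}
By \eqref{dom}, $f(N\wedge M_k)$ is integrable. If $N\wedge M_k\ne N$, then both of these multi-indices have a component at least $k$. Hence
\[
\E|f(N\wedge M_k)-f(N)|\le(1+C)\,\E\big[|f(N)|\,\I_{\{|N|_\infty\ge k\}}\big]\longrightarrow0 .
\]
By Fubini's theorem, $\E f(N\wedge M_k)$ is an average of the numbers $\E f(N\wedge n)$ with $n\ge k$. The inequalities follow.
\end{proof}

The last lemma produces constant estimators. An \emph{antichain} is a set of pairwise incomparable multi-indices.

\begin{lemma}\label{le:layer}
Let $0\le k_1<k_2<\cdots$ be integers. For each $j$, let $A_j$ be a non-empty antichain whose points satisfy $x\ge k_j$, $x_1>k_j$ and $|x|_\infty<k_{j+1}$. Let $(q_x)_{x\in A_j}$ be positive with sum $1$. For $x\in A_j$, let $\rho_x$ be a real function vanishing outside $\{\alpha\le k_{j+1}:\alpha\vee k_j\ge x\}$, with
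\[
\sum_{\alpha:\ \alpha\vee k_j=x}\rho_x(\alpha)=1,\qquad\sum_{\alpha:\ \alpha\vee k_j\ne x}\rho_x(\alpha)=-1 .
\]
Then, for any cost function $c:\N_0^d\to[0,\infty)$, there are a distribution of $N$ with $\E c(N)<\infty$ and numbers $0<b_x\le2q_x$ such that the deterministic family defined by
\[
\Delta S_\alpha=\sum_j\sum_{x\in A_j}b_x\,\rho_x(\alpha)
\]
has $Z=1$ almost surely.
\end{lemma}

\begin{proof}
The $j$th inner sum is supported in $\{k_j<\alpha_1\le k_{j+1}\}$, so the family is well defined. Choose $1=G_1>G_2>\cdots$ tending to $0$ so fast that $G_{j+1}\le G_j\min_{A_j}q$ and $\sum_jG_j\max_{A_j}c<\infty$. Put $p_x=(G_j-G_{j+1})q_x$ for $x\in A_j$. Then $\E c(N)<\infty$, and all $F_\alpha$ are positive because $k_j\to\infty$. Let $L$ be the index with $N\in A_L$, so that $\P(L\ge j)=G_j$.

Let $x\in A_j$, $\alpha\le k_{j+1}$ and $\alpha\vee k_j\ge x$. No point of an earlier antichain lies above $\alpha$, since $\alpha_1>k_j$. Every point of a later one does. A point $y\in A_j$ lies above $\alpha$ exactly when $y\ge\alpha\vee k_j$, which forces $y=\alpha\vee k_j=x$. Therefore
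\[
\{N\ge\alpha\}=\begin{cases}\{N=x\}\cup\{L>j\}&\text{if }\alpha\vee k_j=x,\\ \{L>j\}&\text{otherwise.}\end{cases}
\]
In particular $F_x=p_x+G_{j+1}$. Set $b_x=F_x/G_j$, which is at most $2q_x$. The contribution of $A_j$ to $Z$ is
\begin{align*}
\sum_{x\in A_j}\frac{F_x}{G_j}\bigg(\frac{\I_{\{N=x\}}+\I_{\{L>j\}}}{F_x}-\frac{\I_{\{L>j\}}}{G_{j+1}}\bigg)
&=\frac{\I_{\{L=j\}}}{G_j}-\I_{\{L>j\}}\frac{G_j-G_{j+1}}{G_jG_{j+1}}\\
&=\frac{\I_{\{L\ge j\}}}{G_j}-\frac{\I_{\{L\ge j+1\}}}{G_{j+1}} .
\end{align*}
Summing over $j$ gives $Z=1$.
\end{proof}

\section{Main Theoretical Results}\label{s:main}

We first ask which distributions of $N$ work for all families, and then which rates of convergence work for all distributions.

\subsection{Unbiasedness}

\begin{theorem}\label{th:char}
For any $d\ge1$ and any distribution of $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] $N$ is admissible.
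\item[(ii)] For every family with $Z$ integrable, $\liminf_{\alpha\to\infty}s_\alpha\le\E Z\le\limsup_{\alpha\to\infty}s_\alpha$.
\item[(iii)] For every family with $Z$ integrable, if $s_\alpha$ has a limit in $[-\infty,\infty]$ then this limit is $\E Z$.
\item[(iv)] For every square-integrable family,
\[
\E Z^2=\liminf_{n\to\infty}\sum_{\alpha,\beta\le n}\E[\Delta S_\alpha\Delta S_\beta]\frac{F_{\alpha\vee\beta}}{F_\alpha F_\beta}\quad\text{in }[0,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The expression in (iv) is that of \cite[Proposition 4]{CDHJ}, without the summability hypothesis made there. Statements (ii) and (iii) are analogues of the core property and of total regularity in summability theory; see \cite{Har}.
\end{remark}

\begin{proof}
Assume (i). Lemmas \ref{le:trunc} and \ref{le:core} with $f=t$ give (ii), which implies (iii). The sum in (iv) is $\E Z_n^2$. Since $Z_n=Z$ once $n\ge N$, Fatou's lemma gives $\E Z^2\le\liminf\E Z_n^2$. If $\E Z^2<\infty$, the reverse inequality is Lemma \ref{le:core} for $f(n)=\E T(n)^2$. This proves (iv).

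Now suppose that $N$ is not admissible. We construct a finite function $f\ge0$ with
\begin{equation}\label{esc}
\E f(N)\le1,\qquad\lim_{n\to\infty}\E f(N\wedge n)=\infty .
\end{equation}
By Lemma \ref{le:trunc}, the deterministic families with $T=f$ and $T=\sqrt f$ then violate (iii) and (iv) respectively, which completes the proof.

Let $\Sigma=\{x:p_x>0\}$. Call $n$ regular if $\mu_n$ is carried by $\Sigma$. In that case $g_n=\mu_n/p$ is a finitely supported function on $\Sigma$. For each $j\ge1$ there is $k_j$ such that no independent $M\ge k_j$ satisfies \eqref{dom} with $C=2^j$. So the convex hull of $\{g_n:n\ge k_j\text{ regular}\}$ misses the open ball of radius $2^j$ in $c_0(\Sigma)$. The Hahn--Banach theorem gives $v_j\in\ell^1(\Sigma)$ with
\[
\|v_j\|_1\le2^{-j},\qquad\sum_{x\in\Sigma}v_j(x)g_n(x)\ge1\quad\text{for all regular }n\ge k_j .
\]
(Take $v_j=0$ if there is no such $n$.) Define $f(x)=\sum_j|v_j(x)|/p_x$ on $\Sigma$. Then $\E f(N)\le1$, and $\E f(N\wedge n)\ge J$ for every regular $n\ge\max_{j\le J}k_j$.

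Next fix $x\notin\Sigma$. The number $\mu_n(x)$ vanishes unless $n\ge x$, and it then depends only on the set $\{i:n_i=x_i\}$. Since $\mu_x(x)=F_x>0$, it has a least positive value $m_x$ as $n$ varies. Put $f(x)=|x|_\infty/m_x$. If $n$ is not regular, then $\mu_n(x)>0$ for some $x\notin\Sigma$. We must have $x_i=n_i$ for some $i$, as otherwise $\mu_n(x)=p_x=0$. Hence $\E f(N\wedge n)\ge|x|_\infty\ge\min_in_i$. This proves \eqref{esc}.
\end{proof}

The next theorem shows that positive dependence between the components of $N$ is enough for admissibility.

\begin{theorem}\label{th:mtp}
Suppose that, for some $K<\infty$,
\begin{equation}\label{mtp}
p_\alpha\,p_\beta\le K\,p_{\alpha\wedge\beta}\,p_{\alpha\vee\beta}\qquad\text{for all }\alpha,\beta\in\N_0^d .
\end{equation}
Then $N$ is admissible, with $C=2^dK$. In particular, under \eqref{lim}, the estimator $Z$ is unbiased if and only if it is integrable.
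\end{theorem}

\begin{remark}
For $K=1$, \eqref{mtp} is log-supermodularity, also called the FKG lattice condition or $\mathrm{MTP}_2$ \cite{FKG,KR}. It holds with equality if the components of $N$ are independent. It also holds if the support of $N$ is totally ordered, so for $d=1$ and for equal components. It is preserved, with another $K$, when $p$ is multiplied by a function bounded away from $0$ and $\infty$. The choice of $M_k$ below extends an averaging step in Kahal\'e's one-dimensional argument \cite[Proposition A.3]{Kah}.
\end{remark}

\begin{proof}
Let $M_k$ be an independent copy of $N$ conditioned to be at least $k$. Given $x$ and $z$, at most $2^d$ pairs $(\alpha,\beta)$ satisfy $\alpha\wedge\beta=x$ and $\alpha\vee\beta=z$, because $\{\alpha_i,\beta_i\}=\{x_i,z_i\}$ for each $i$. Moreover $\beta\ge k$ implies $z\ge k$. Thus
\[
\P(N\wedge M_k=x)=\frac1{F_k}\sum_{\substack{\alpha\wedge\beta=x\\ \beta\ge k}}p_\alpha p_\beta
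\le\frac{2^dKp_x}{F_k}\sum_{z\ge k}p_z=2^dKp_x .
\]
The last assertion follows from Theorem \ref{th:char}.
\end{proof}

The converse part of Theorem \ref{th:char} uses unbounded families. For a finite limit and a prescribed bias bound there is also an exact criterion, in which the averages over $n$ may have signed weights. Let $\Lambda$ be the vector space of finitely supported real functions $\lambda$ on $\N_0^d$ such that $\sum_n\lambda_n\mu_n$ has a density $g_\lambda$ with respect to $p$.

\begin{proposition}\label{pr:signed}
Fix the distribution of $N$ and a bounded array of positive numbers $\eta_\alpha$. The estimator $Z$ is unbiased for every family with $\E Z^2<\infty$ and $|s_\alpha-\E S|\le\eta_\alpha$ for all $\alpha$ if and only if
\begin{equation}\label{signed}
\inf_{\lambda\in\Lambda}\Big(\sum_n|\lambda_n|\,\eta_n+\|1-g_\lambda(N)\|_2\Big)=0 .
\end{equation}
\end{proposition}

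\begin{proof}
Subtracting a constant from all $S_\alpha$ subtracts it from $Z$, so we may take $\E S=0$. Lemma \ref{le:trunc} gives
\begin{equation}\label{dual}
\sum_n\lambda_ns_n=\E[g_\lambda(N)t(N)],\qquad\lambda\in\Lambda .
\end{equation}
Hence $|\E Z|\le\sum_n|\lambda_n|\eta_n+\|1-g_\lambda(N)\|_2\|Z\|_2$, and \eqref{signed} is sufficient.

If \eqref{signed} fails, then $(0,1)$ is outside the closure of the subspace $\{(\lambda,g_\lambda):\lambda\in\Lambda\}$ of the weighted space $\ell^1(\eta)\times L^2(p)$. The Hahn--Banach theorem gives $u$ with $|u_n|\le\eta_n$ and $f\in L^2(p)$ with $\E f(N)\ne0$, such that $\sum_n\lambda_nu_n=\E[g_\lambda(N)f(N)]$ on $\Lambda$. Take $S_\alpha=u_\alpha$ and $S=0$. Since $\mu_x$ is carried by $\{y:y\le x\}$ and charges $x$, induction shows that every point mass is a finite combination of the $\mu_n$. Comparing with \eqref{dual} gives $T(x)=f(x)$ whenever $p_x>0$. So $Z=f(N)$ is square integrable and biased.
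\end{proof}

\subsection{Variance of the unbiased estimator}

Suppose in this subsection that the components of $N$ are independent. Put $F^i_l=\P(N_i\ge l)$ and
\[
w^i_0=1,\qquad w^i_l=\frac1{F^i_l}-\frac1{F^i_{l-1}}\quad(l\ge1),\qquad w_\gamma=\prod_{i=1}^dw^i_{\gamma_i}\ge0 .
\]
For $\gamma\le n$, write $R^n_\gamma=\sum_{\gamma\le\alpha\le n}\Delta S_\alpha$.

\begin{proposition}\label{pr:var}
Let the family be square integrable, and assume that $R_\gamma=\lim_{n\to\infty}R^n_\gamma$ exists in $L^2$ for each $\gamma$. Then
\begin{equation}\label{var}
\E Z^2=\sum_{\gamma\in\N_0^d}w_\gamma\,\E R_\gamma^2\quad\text{in }[0,\infty].
\end{equation}
If the sum is finite and \eqref{lim} holds, then $Z$ is unbiased.
\end{proposition}

\begin{remark}
The limits exist if $S_\alpha$ converges in $L^2$ whenever some of its indices tend to infinity and the others stay fixed. For $d=2$ and $\gamma\ge1$, for instance,
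$R_\gamma=S_{(\infty,\infty)}-S_{(\gamma_1-1,\infty)}-S_{(\infty,\gamma_2-1)}+S_{\gamma-1}$.
For $d=1$ the proposition is \cite[Theorem 2.1]{Kah}.
\end{remark}

\begin{proof}
By Theorems \ref{th:char} and \ref{th:mtp}, $\E Z^2=\liminf_n\E Z_n^2$, and the last assertion follows from \eqref{var}. Independence gives
\[
\frac{F_{\alpha\vee\beta}}{F_\alpha F_\beta}=\frac1{F_{\alpha\wedge\beta}}=\sum_{\gamma\le\alpha\wedge\beta}w_\gamma,
\qquad\text{so that}\qquad\E Z_n^2=\sum_{\gamma\le n}w_\gamma\,\E(R_\gamma^n)^2 .
\]
Let $W$ be the right side of \eqref{var}. Fatou's lemma shows that $\E Z^2\ge W$.

For the reverse inequality, assume $W<\infty$. For $I\subseteq\{1,\dots,d\}$, let $\gamma(I,n)$ be $\gamma$ with $\gamma_i$ replaced by $n_i+1$ for each $i\in I$. Inclusion--exclusion gives $R^n_\gamma=\sum_I(-1)^{|I|}R_{\gamma(I,n)}$. Hence
\[
\|Z_n\|_2\le W^{1/2}+\sum_{I\ne\emptyset}D_I(n)^{1/2},\qquad D_I(n)=\sum_{\gamma\le n}w_\gamma\,\E R_{\gamma(I,n)}^2 .
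\]
In $D_I(n)$, the sum over $\gamma_i$ for $i\in I$ produces the factor $1/F^i_{n_i}$. Let $M$ have the distribution of $N$ given $N\ge k$. Its components are independent, and for $l\ge k$
\[
\frac{\P(M_i=l)}{F^i_l}=\frac{F^i_l-F^i_{l+1}}{F^i_kF^i_l}\le w^i_{l+1}.
\]
It follows that $\E D_I(M)\le\sum_{|\gamma|_\infty>k}w_\gamma\E R_\gamma^2$ for $I\ne\emptyset$, and this tends to $0$ as $k\to\infty$. So $\sum_{I\ne\emptyset}D_I(n)\to0$ along some sequence $n\to\infty$, and $\liminf_n\E Z_n^2\le W$.
\end{proof}

\subsection{Arbitrary distribution for $N$}

The design problem posed in \cite[Section 3.3]{CDHJ} ranges over general distributions of $N$, so it calls for conditions on the family alone. Let $d\ge2$. Write $\alpha=(l,\beta)$ with $l\in\N_0$ and $\beta\in\N_0^{d-1}$, and put $\Delta'=\Delta_2\cdots\Delta_d$. Given $a:\N_0^{d-1}\to[0,\infty)$, we say that a family has \emph{envelope} $a$ if it satisfies \eqref{lim} and, for every $\beta$,
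\[
\lim_{l\to\infty}s_{(l,\beta)}\ \text{exists in }\mathbb R,\qquad\sup_l|\Delta's_{(l,\beta)}|\le a_\beta .
\]
No rate is imposed in the first direction.

\begin{theorem}\label{th:env}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $\sum_\beta a_\beta<\infty$, then for every family with envelope $a$ and every distribution of $N$, the estimator $Z$ is unbiased whenever it is integrable.
\item[(ii)] If $\sum_\beta a_\beta=\infty$, then for any cost function $c$ there are a bounded deterministic family with envelope $a$ and $S=0$, and a distribution with $\E c(N)<\infty$, such that $Z=1$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $u_{l,\beta}=\Delta's_{(l,\beta)}$ and $u_{\infty,\beta}=\lim_lu_{l,\beta}$. By \eqref{tel}, $s_{(m,\dots,m)}=\sum_{\beta\le m}u_{m,\beta}$. Dominated convergence and \eqref{lim} give $\E S=\sum_\beta u_{\infty,\beta}$.

Fix an integer $m$. Since $|\Delta s_{(l,\beta)}|\le2a_\beta$, the increments are absolutely summable over $l\le m$ and all $\beta$. Fubini's theorem and summation by parts in $l$ give
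\[
\E\big[t(N)\I_{\{N_1\le m\}}\big]
=\sum_\beta\sum_{l=0}^m\Delta s_{(l,\beta)}\Big(1-\frac{F_{(m+1,\beta)}}{F_{(l,\beta)}}\Big)
=\sum_\beta\sum_{l=0}^m\kappa^m_{l,\beta}\,u_{l,\beta},
\]
where
\[
\kappa^m_{l,\beta}=F_{(m+1,\beta)}\Big(\frac1{F_{(l+1,\beta)}}-\frac1{F_{(l,\beta)}}\Big)\ge0 .
\]
For fixed $\beta$, each of these weights tends to $0$ as $m\to\infty$. Their sum over $l$ is $1-F_{(m+1,\beta)}/F_{(0,\beta)}$, which increases to $1$. The inner sum is therefore bounded by $a_\beta$ in absolute value, and it tends to $u_{\infty,\beta}$ by Toeplitz's lemma. If $Z$ is integrable, dominated convergence on both sides yields $\E Z=\sum_\beta u_{\infty,\beta}=\E S$.

(ii) We build the data of Lemma \ref{le:layer} inductively, starting from $k_1=0$. Given $k=k_j$, put $\delta=(k+1)^{1-d}/j$. The series $\sum_\beta\min(a_\beta/2,\delta)$ diverges. So there are a finite set $B$ and numbers $0<v_\beta\le\min(a_\beta/2,\delta)$, $\beta\in B$, with sum $1$.

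List the distinct points $\beta\vee k$, $\beta\in B$, as $y^1,\dots,y^m$ in order of non-increasing $|\cdot|_1$. Let $A_j$ consist of the points $x^i=(k+i,y^i)$. It is an antichain: for $i<i'$ the first component of $x^i$ is the smaller one, while $y^i\le y^{i'}$ is impossible. Choose $k_{j+1}$ larger than every component of these points. Put
\[
B_i=\{\beta\in B:\beta\vee k=y^i\},\qquad q_{x^i}=\sum_{\beta\in B_i}v_\beta .
\]
As $B_i$ has at most $(k+1)^{d-1}$ elements, $q_{x^i}\le1/j$. For $\beta\in B_i$, let $\rho_{x^i}$ take the value $v_\beta/q_{x^i}$ at $(k+i,\beta)$ and the opposite value at $(k+i+1,\beta)$. Let it vanish elsewhere.

Lemma \ref{le:layer} now provides a distribution and a family with $Z=1$. Summing $\Delta S$ in the first direction shows that, for the data of stage $j$,
\[
\Delta'S_{(k+i,\beta)}=b_{x^i}v_\beta/q_{x^i}\in(0,a_\beta],\qquad\beta\in B_i,
\]
and that $\Delta'S$ vanishes at every point which is not of this form for some stage. Summing over $\beta$ gives $0\le S_\alpha\le2/j$ for $k_j<\alpha_1\le k_{j+1}$, and $S_\alpha=0$ for $\alpha_1=0$. Thus $S_\alpha\to0$ as $\alpha_1\to\infty$, uniformly in the other indices, and the family has envelope $a$.
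\end{proof}

To treat all directions alike, define the \emph{refinement error}
\[
\varepsilon_k=\sup_{\alpha\in\N_0^d}|s_\alpha-s_{\alpha\wedge k}| .
\]
It is the largest change in the mean that results from refining beyond level $k$.

\begin{theorem}\label{th:iso}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If \eqref{lim} holds and $\sum_{k\ge0}(1+k)^{d-2}\varepsilon_k<\infty$, then for every distribution of $N$, the estimator $Z$ is unbiased whenever it is integrable.
\item[(ii)] For any cost function $c$ there are a deterministic family with $S=0$ and
\[
0\le S_\alpha\le2(2d)^{d-1}(1+|\alpha|_\infty)^{1-d},
\]
and a distribution with $\E c(N)<\infty$, such that $Z=1$ almost surely. For this family $\varepsilon_k=O(k^{1-d})$.
\end{enumerate}
Hence, under \eqref{lim}, a bound $\varepsilon_k\le C(1+k)^{-\theta}$ guarantees that every integrable $Z$ is unbiased if and only if $\theta>d-1$.
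\end{theorem}

\begin{proof}
(i) For $l\ge k\ge|\beta|_\infty$ we have $|s_{(l,\beta)}-s_{(k,\beta)}|\le\varepsilon_k$, so the limits in $l$ exist. If $\alpha_i=m\ge1$, then $\alpha$ and $\alpha-e_i$ have the same truncation at level $m-1$, whence $|\Delta_is_\alpha|\le2\varepsilon_{m-1}$. Applying this to a largest component of $\beta$ gives the envelope
\[
a_0=|s_0|+\varepsilon_0,\qquad a_\beta=2^{d-1}\varepsilon_{|\beta|_\infty-1}\quad(\beta\ne0).
\]
There are $O(m^{d-2})$ points $\beta$ with $|\beta|_\infty=m$. So $a$ is summable and Theorem \ref{th:env}(i) applies.

(ii) Take $k_j=(2d)^j$ and
\[
A_j=\{x:\ |x|_1=2dk_j,\ \ k_j<x_i\le2k_j\text{ for }2\le i\le d\}.
\]
This is an antichain with $k_j^{d-1}$ points, each of which has $x_1\ge2k_j$ and $|x|_\infty<k_{j+1}$. Put $q_x=k_j^{1-d}$ and $\rho_x=\Delta\I_{\{x\}}$. That is, $\rho_x(x+r)=(-1)^{|r|_1}$ for $r\in\{0,1\}^d$, and $\rho_x$ vanishes elsewhere.

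Lemma \ref{le:layer} applies. The resulting family equals $b_x\le2k_j^{1-d}$ at $x\in A_j$ and vanishes outside $\bigcup_jA_j$. The stated bound follows from $1+|x|_\infty\le2dk_j$. Finally, if $\alpha\ne\alpha\wedge k$ then both have a component at least $k$, so $\varepsilon_k=O(k^{1-d})$.
\end{proof}

\section{Examples}\label{s:ex}

The first example lies beyond the reach of absolute summability. The others show that the hypotheses above cannot be replaced by some natural alternatives.

\subsection{A conditionally convergent family}

Let $S_\alpha=\prod_i\big(1+(-1)^{\alpha_i}(1+\alpha_i)^{-\theta}\big)$ with $1/2<\theta\le1$, so that $S=1$. Here $\sum_\alpha|\Delta S_\alpha|=\infty$, and no single-term estimator $\Delta S_N/p_N$ with $p$ everywhere positive is integrable. Take independent components with $F^i_l=(1+l)^{-r}$ and $1<r<2\theta$. The sum \eqref{var} factorizes into series whose terms are of order $l^{r-1-2\theta}$. So $Z$ is unbiased with finite variance. The expected number of increments it uses, $\prod_i\E(1+N_i)$, is finite.

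\subsection{Integrability is not automatic}

Let $d=1$, let $N$ be geometric, and let $S_l=(-1)^l/(l+1)$. Since $F_l$ is a constant multiple of $p_l$ and, for $l\ge1$, of $p_{l-1}$,
\[
\infty=\sum_l|\Delta S_l|=\sum_lF_l\,|\Delta T(l)|\le C\,\E|Z| .
\]
So integrability has to be assumed in Theorem \ref{th:mtp}.

\subsection{No rate in the consistency condition suffices}

A rate in $\min_i\alpha_i$ cannot replace the uniform error $\varepsilon_k$. Let $d=2$. Give $(l,0)$ mass proportional to $3^{-l}$ for even $l$, and $(l,l)$ mass proportional to $9^{-l}$ for odd $l$. Then $\E\,2^{|N|_1}<\infty$. Put $H_l=\P(N_1\ge l,\,N_2=0)$ and $G_l=\P(N_1\ge l,\,N_2>0)$, and define
\[
f(l,0)=\frac{\I_{\{l\text{ odd}\}}}{H_l},\qquad f(l,m)=\frac{\I_{\{l\text{ even}\}}}{G_l}\quad(m\ge1).
\]
By Lemma \ref{le:trunc}, the family $S_n=\E f(N\wedge n)$ has $Z=f(N)=0$. However, for $m\ge1$,
\[
S_{(l,m)}=H_lf(l,0)+G_lf(l,1)=1 .
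\]
The remaining values satisfy $0\le S_{(l,0)}\le1+\sum_iG_i/H_i<\infty$. So the family is bounded and equals $S=1$ for every $\alpha\ge(1,1)$, yet the estimator is identically zero.

\subsection{Full support does not help}

Let $P$, $(S_n)$ and $T$ be the distribution, family and function of Theorem \ref{th:iso}(ii). Choose a distribution $Q$ charging every point, with $\E_Q\exp(\max_{x\le N}|T(x)|)<\infty$. Let $N$ have distribution $(P+Q)/2$, and consider the family
\[
S'_n=\E T(N\wedge n)=\tfrac12S_n+\tfrac12\E_QT(N\wedge n).
\]
It is bounded and tends to $\frac12\E_QT(N)$ by dominated convergence. By Lemma \ref{le:trunc} its estimator is $T(N)$. This has a finite exponential moment, and its mean is $\frac12+\frac12\E_QT(N)$. The bias is therefore $1/2$.

\section{Summary}\label{s:sum}

We have shown that unbiasedness of the randomized multi-index estimator can be secured through either of its two ingredients. For an admissible $N$, and in particular for a log-supermodular one, consistency and integrability are all that is required. For an arbitrary $N$ a rate is needed, and the thresholds obtained are exact both for envelopes and for polynomial refinement errors.

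Two questions remain open. Theorem \ref{th:iso} does not decide the narrow range in which $k^{d-1}\varepsilon_k\to0$ while $\sum_kk^{d-2}\varepsilon_k=\infty$. It is also natural to ask how much efficiency is lost by restricting the design problem of \cite{CDHJ} to admissible distributions.

\end{document}
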